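\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\rel}{\mathsf R}
\newcommand{\con}{\mathsf c}
\newcommand{\uF}{\overline F}
\newcommand{\lF}{\underline F}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
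\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\title{Ghirlanda--Guerra identities and cavity equations\\
for diluted models with pairwise free hard constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For diluted spin glasses with hard constraints, we construct solutions of
the cavity equations that satisfy the Ghirlanda--Guerra identities and
whose cavity functional equals a limit point of the free energy. The soft
clauses need only a first moment condition. The constraints are random
Boolean relations that leave every pair of inputs free and exclude each
constant input with positive probability, and their density lies in the
satisfiable phase. If the constraints obey the Franz--Leone convexity
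condition, as in $K$-SAT with $K\ge3$, the result holds at every such
density and for every limit point. Without convexity it holds for the
upper limit at almost every such density. When there are no constraints,
it turns Panchenko's cavity lower bound into an equality under weaker
moment assumptions.
\end{abstract}

\section{The constrained model and the statement}

Panchenko \cite[Theorem 1.1]{Note} proved that a diluted spin glass with
square-integrable clauses has a spin law $G$ that satisfies the
Ghirlanda--Guerra identities, the cavity equations, and the bound
$\liminf_NF_N\ge\cP(G)$. Here $F_N$ is the free energy and $\cP$ is the
cavity functional. This is the starting point of his proof of the
M\'ezard--Parisi formula \cite{MP}; another proof of the formula is in
\cite{OAIMP}. We replace the inequality by an equality, and we allow a
class of clauses that take the value $-\infty$.

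With hard constraints, a single clause can change the log partition
function by an amount of order $N$, or make it infinite. The denominators
in the cavity equations may then vanish in the limit, and $\cP$ is no
longer continuous. For $K$-SAT, concentration of the number of solutions
was studied in \cite{AM}, and the replica symmetric formula was proved up
to the Gibbs uniqueness threshold in \cite{Uniq}. The satisfiability
threshold was shown to exist in \cite{Carenini,OAISAT}, and it is related
to the zero-temperature limit of the soft model in \cite{OAIComp,PSAT}.
We claim no priority for the comparison of hard and soft $K$-SAT. Our
concern is a general class of relations, in the presence of arbitrary soft
clauses, and the existence of exact solutions of the hard cavity equations.

The main tool is a combinatorial lemma. It says that the spins at a few
random sites can be reset at moderate cost, apart from a bounded number of
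exceptions. We apply it in finite volume, to compare hard and soft
constraints, and again in the limit, to bound the tails of the cavity
fields. The equality comes from maximizing over the perturbation
parameters instead of averaging over them. The use of a maximum point to
obtain concentration is due to Mourrat \cite{Mourrat}. For Gaussian vector
models, Chen and Mourrat \cite{CM} showed that the limiting free energy,
if it exists, is a critical value of the corresponding functional. Our
perturbation enforces the identities of Franz and De Sanctis \cite{DF}, in
the form used in \cite{FdS}.

\subsection{Clauses and hard constraints}

The soft part of the model is that of \cite{Note}. For each $a$ in a set
$\cA\subseteq\{1,2,\ldots\}$ we are given $d_a\ge2$, $\lambda_a>0$, and a
random function $\theta_a:\{\pm1\}^{d_a}\to\mathbb R$ with
permutation-invariant law. We are also given a random field
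$u:\{\pm1\}\to\mathbb R$. On $\Sigma_N=\{\pm1\}^N$ put
\[
 H_N(\sigma)=\sum_{i\le N}u_i(\sigma_i)+\sum_{a\in\cA}
 \sum_{j\le\pi_a(N\lambda_a)}
 \theta_{a,j}(\sigma_{i_{a,j,1}},\ldots,\sigma_{i_{a,j,d_a}}).
\]
Throughout, $\pi(t)$ is a Poisson variable of mean $t$, site indices are
uniform on $[N]=\{1,\ldots,N\}$, and all copies are independent. With
$U=\|u\|_\infty$ and $J_a=\|\theta_a\|_\infty$, we assume only that
\begin{equation}\label{eq:moment}
 \E U+\sum_{a\in\cA}\lambda_ad_a\E J_a<\infty.
\end{equation}
Equivalently, the envelope
$W=U+\sum_a\sum_{j\le\pi_a(\lambda_ad_a)}J_{a,j}$ is integrable. In
\cite{Note} it is assumed that
$\E U^2+\sum_a\lambda_ad_a^2\E(J_a+J_a^2)<\infty$.

Let $K\ge3$, and let $\rel\subseteq\{\pm1\}^K$ be a random relation with
permutation-invariant law. We assume:
\begin{itemize}
\item[(H1)] $\rel$ is \emph{pairwise free}: almost surely, its projection
on any two coordinates is $\{\pm1\}^2$;
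\item[(H2)] $\kappa:=\min_{x=\pm1}\PP((x,\ldots,x)\notin\rel)>0$.
\end{itemize}
Examples are $K$-SAT, not-all-equal $K$-SAT, $K$-XORSAT, hypergraph
two-coloring, $2$-in-$4$ SAT, and the majority of five literals. Mixtures
of these are included by adding unused coordinates. Condition (H1)
excludes $2$-SAT and $1$-in-$K$ SAT.

A \emph{constraint} consists of a copy of $\rel$ and of indices
$i_1,\ldots,i_K$, and it requires
$(\sigma_{i_1},\ldots,\sigma_{i_K})\in\rel$. For independent constraints
$\con_1,\con_2,\ldots$ and $\alpha\ge0$, define
\[
 Z_N(\alpha)=\sum_{\sigma\text{ satisfies }\con_1,\ldots,\con_{\pi(\alpha N)}}
 e^{H_N(\sigma)},\qquad
 F_N(\alpha)=\frac1N\E\bigl[\log Z_N(\alpha);\,Z_N(\alpha)>0\bigr].
\]
Let $\lF(\alpha)$ and $\uF(\alpha)$ be the lower and upper limits of
$F_N(\alpha)$, and let
\[
 \alpha_c=\sup\{\alpha:\PP(Z_N(\alpha)>0)\to1\}.
\]
A first moment bound and (H2) give $\alpha_c<\infty$, and we will see in
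Section~\ref{sec:comb} that $\alpha_c>0$. The functions $\lF,\uF$ are
bounded and nonincreasing on $[0,\alpha_c)$.

For a probability measure $\rho$ on $\{\pm1\}^n$, take independent samples
$x_1,\ldots,x_K$ from $\rho$ and set
\[
 \Gamma_n(\rho)=\PP\bigl((x_1^\ell,\ldots,x_K^\ell)\notin\rel
 \text{ for all }\ell\le n\bigr).
\]
The constraints are called \emph{convex} if every $\Gamma_n$ is convex.
This is the condition behind the interpolation bound of \cite{FL,PT}. It
does not involve $H_N$.

\subsection{The identities and the cavity functional}

A spin law is given by a random probability measure $G$ on measurable
functions $m:[0,1]\to[-1,1]$. Take independent uniform variables $v_i$.
Sample $m$ from $G$, and then independent spins $\sigma_i$ with means
$m(v_i)$. Let $\mu$ be the conditional law of $(\sigma_i)_{i\ge1}$ given
$G$ and $(v_i)$. Brackets denote the average over independent replicas
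$\sigma^\ell$ from $\mu$, and
$R_{\ell,\ell'}=\lim_kk^{-1}\sum_{i\le k}\sigma_i^\ell\sigma_i^{\ell'}$.
Convergence of spin laws means convergence in distribution of $\mu$, or
equivalently of the array $(\sigma_i^\ell)$. By the Aldous--Hoover
representation, spin laws form a compact set that contains all limits of
site-exchangeable Gibbs measures; see \cite[Section 5.1]{Note}.

The Franz--De Sanctis identities state that
\begin{equation}\label{eq:FdS}
 \E\frac{\la f\,\varphi(\sigma^1)\prod_{\ell\le n}g(\sigma^\ell)\ra}{\la g\ra^n}
 =\E\la f\ra\,\E\frac{\la\varphi g\ra}{\la g\ra}
\end{equation}
whenever $\varphi$ and $g>0$ depend on a finite set of sites, and $f$ is a
function of $n$ replicas at finitely many other sites. They imply the spin
Ghirlanda--Guerra identities \cite{GG},
\begin{equation}\label{eq:GG}
 n\E\la f\chi(R_{1,n+1})\ra=\E\la f\ra\E\la\chi(R_{1,2})\ra
 +\sum_{\ell=2}^n\E\la f\chi(R_{1,\ell})\ra,
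\end{equation}
for bounded measurable functions $\chi$, and $f$ of the first $n$ replicas
\cite[Lemma 2.1]{FdS}. One takes $g=1+tb$ and $\varphi=b/g$, where $b$ is
a product of spins, and differentiates at $t=0$.

Write $\mu^g=g\mu/\la g\ra$. The case $\varphi=1$ of \eqref{eq:FdS} says
that $\mu^g$ and $\mu$ have the same law after restriction to the sites
not used by $g$. We call this property \emph{stability}. It gives
\begin{equation}\label{eq:additive}
 \E\log\la g_1\cdots g_k\ra=\sum_{i\le k}\E\log\la g_i\ra
\end{equation}
for positive functions $g_i$ of disjoint finite sets of sites.

Regard the constraints as clauses of type $0$, with $d_0=K$,
$\lambda_0=\alpha$ and $e^{\theta_0}=\one_{\rel}$. Put
\begin{align*}
 A_i(\sigma,\varsigma)&=u_i(\varsigma)+\sum_{a\in\cA\cup\{0\}}
 \sum_{j\le\pi_{i,a}(\lambda_ad_a)}
 \theta_{i,a,j}(\sigma_{i,a,j,1},\ldots,\sigma_{i,a,j,d_a-1},\varsigma),\\
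 B(\sigma)&=\sum_{a\in\cA\cup\{0\}}\sum_{j\le\pi_a(\lambda_a(d_a-1))}
 \theta_{a,j}(\sigma_{a,j,1},\ldots,\sigma_{a,j,d_a}),
\end{align*}
where the multi-indices name distinct fresh sites. Let $\Av$ be the
uniform average over the cavity spins $\varsigma_i$. The cavity equations
require, for every $s\ge1$, that
$\cZ=\la\Av\exp\sum_{i\le s}A_i(\sigma,\varsigma_i)\ra$ be positive almost
surely and that
\begin{equation}\label{eq:SC}
 \E\prod_{\ell\le n}\Bigl\la\prod_{i\in E_\ell}\sigma_i\Bigr\ra
 =\E\prod_{\ell\le n}\frac1{\cZ}\Bigl\la\Av
 \prod_{i\in E_\ell,\,i\le s}\varsigma_i\prod_{i\in E_\ell,\,i>s}\sigma_i\,
 \exp\sum_{i\le s}A_i(\sigma,\varsigma_i)\Bigr\ra
\end{equation}
for all finite sets $E_1,\ldots,E_n$. In other words, the reweighted
distribution of $(\varsigma_1,\ldots,\varsigma_s,\sigma_{s+1},\ldots)$,
which we call the \emph{cavity transform} of $\mu$, has the same law as
$\mu$. The cavity functional \cite{ASS,Spins} is
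\begin{equation}\label{eq:P}
 \cP_\alpha(G)=\log2+\E\log\la\Av e^{A_1(\sigma,\varsigma)}\ra
 -\E\log\la e^{B(\sigma)}\ra.
\end{equation}
At $\alpha=0$, averaging the spins given $m$ turns \eqref{eq:SC} and
\eqref{eq:P} into the equations and the functional of \cite{Note}.

\begin{theorem}[Cavity representation with hard constraints]\label{thm:main}
Assume \eqref{eq:moment}, {\rm(H1)} and {\rm(H2)}, and let
$0\le\alpha<\alpha_c$. Suppose that one of the following holds.
\begin{itemize}
\item[\rm(i)] The constraints are convex or $\alpha=0$, and $L$ is any
number in $[\lF(\alpha),\uF(\alpha)]$.
\item[\rm(ii)] The function $\uF$ has a finite left derivative at
$\alpha>0$, and $L=\uF(\alpha)$.
\end{itemize}
Then there is a spin law $G$ that satisfies \eqref{eq:FdS}, \eqref{eq:GG}
and \eqref{eq:SC}, for which both logarithms in \eqref{eq:P} are
integrable and
\[
 \cP_\alpha(G)=L.
\]
Moreover, $\E|\log\mu(E)|<\infty$ for every nonempty cylinder set $E$.
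\end{theorem}

The choice $\alpha=0$, $L=\lF(0)$ gives the bound of \cite{Note} with
equality. The hypothesis on $\uF$ in (ii) holds at almost every
$\alpha<\alpha_c$, by monotonicity. We do not claim that $F_N(\alpha)$
converges in general, and for nonconvex constraints we do not represent
the lower limit. The law $G$ is obtained from finite systems with softened
constraints, by letting first the volume and then the penalty for a
violation tend to infinity.

Sections~\ref{sec:comb}--\ref{sec:cost} contain the proof.
Section~\ref{sec:count} treats convex constraints with $H_N=0$, where
$F_N(\alpha)$ does converge and $G$ attains the infimum in the
M\'ezard--Parisi formula.

\section{Two combinatorial facts}\label{sec:comb}

\subsection{Free subcubes}

A \emph{pattern} on $[n]$ is a map $\xi$ from a subset
$\dom\xi\subseteq[n]$ to $\{\pm1\}$. For $i\notin\dom\xi$, let $\xi^{i,x}$
be its extension by the value $x$ at $i$. Let $T$ be a random real
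function on patterns, whose law is invariant under permutations of $[n]$.
Given $\Delta\ge1$, call $i$ \emph{frozen at $\xi$} if
$\min_xT(\xi^{i,x})<T(\xi)-\Delta$. Consider the following conditions.
\begin{itemize}
\item[(a)] $T(\xi)-1\le\max_xT(\xi^{i,x})\le T(\xi)$ for all $\xi$ and
$i\notin\dom\xi$.
\item[(b)] There is a filtration $(\cF_i)_{0\le i\le n}$ such that $T(\xi)$
is $\cF_i$-measurable when $\dom\xi\subseteq[i]$. Moreover, for each $i$
and each $\xi$ with $\dom\xi\subseteq[i-1]$, the variable
$b_i(\xi)=\PP(i\text{ is frozen at }\xi\mid\cF_{i-1})$ satisfies
$\PP(b_i(\xi)>n^{-2})\le4^{-n}$.
\end{itemize}

\begin{lemma}[Free subcubes]\label{lem:cube}
For each $j\ge1$ there is a constant $C_j$, depending only on $j$, with
the following property. Assume {\rm(a)} and {\rm(b)}, and let $k\le n$.
With probability at least $1-C_j^{k+1}n^{-j}$, every $x\in\{\pm1\}^{[k]}$
admits a set $S\subseteq[k]$ with $|S|<j$ such that
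\begin{equation}\label{eq:cube}
 T(y)\ge T(x)-n\Delta\qquad\text{for all }y\in\{\pm1\}^{[k]}
 \text{ with }y_S=x_S.
\end{equation}
\end{lemma}

It is essential that the size of $S$ does not depend on $k$. The set $S$
plays the role of a fingerprint in the container method \cite{BMS,ST}.

\begin{proof}
We may assume $j\le k$. For a pattern $\xi$ on fewer than $j$ indices, let
$\Omega_\xi$ be the set of its extensions $z\in\{\pm1\}^n$ with
$T(z)\ge T(\xi)-n\Delta$. We first show that $\Omega_\xi$ is dense among
the extensions of $\xi$.

By symmetry, suppose $\dom\xi=[i_0]$. Assign the remaining indices in
increasing order. At an index frozen at the current pattern, choose a sign
that maximizes $T$; otherwise toss a fair coin. Each step lowers $T$ by at
most $\Delta$, so the outcome lies in $\Omega_\xi$. There are at most
$3^n$ variables $b_i(\cdot)$, and they are all at most $n^{-2}$ outside an
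event of probability $(3/4)^n$. By successive conditioning, $2j$ given
steps are all frozen, with the corresponding $b_i$ at most $n^{-2}$, with
probability at most $n^{-4j}$. Hence
\[
 \PP(\text{at least $2j$ steps are frozen})\le n^{-2j}+(3/4)^n\le Cn^{-2j}.
\]
By Markov's inequality, outside an event of probability $2Cn^{-2j}$ the
conditional probability given $T$ of fewer than $2j$ frozen steps is at
least $1/2$. Each such outcome has conditional probability at most
$2^{2j-1-(n-i_0)}$, so $\Omega_\xi$ has relative density at least
$2^{-2j}$. There are at most $(2n+1)^j$ choices of $\xi$. Thus all these
density bounds hold with probability at least $1-Cn^{-j}$. Fix a $T$ for
which they hold.

Call a set of indices \emph{shattered} if the projection of $\Omega_\xi$
on it is onto. Take a maximal family of disjoint nonshattered subsets of
$[n]\setminus\dom\xi$, each of size at most $k$. If it has $q$ members,
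then $(1-2^{-k})^q\ge2^{-2j}$. Its union $V_\xi$ therefore has at most
$2jk2^k$ elements. By maximality, every set of at most $k$ indices
disjoint from $V_\xi\cup\dom\xi$ is shattered.

Form a tree of depth at most $j$, rooted at the empty pattern, in which
the children of $\xi$ are the $\xi^{i,\pm1}$ with $i\in V_\xi$. Let $I$ be
a $k$-subset of $[n]$ that contains the domain of no node of depth $j$.
Given $x\in\{\pm1\}^I$, move from $\xi$ to a child $\xi^{i,x_i}$ as long
as there is some $i\in V_\xi\cap I$. This stops at a pattern $\xi=x_S$
with $|S|<j$, and $I\setminus S$ is then shattered. Every
$y\in\{\pm1\}^I$ with $y_S=x_S$ extends to an element of $\Omega_\xi$, so
$T(y)\ge T(\xi)-n\Delta\ge T(x)-n\Delta$.

The proportion of $k$-subsets excluded is at most $(4jk2^k)^j(k/n)^j$. By
symmetry, the conclusion fails for $I=[k]$ with probability at most
$Cn^{-j}+(4jk^22^k/n)^j$.
\end{proof}

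\subsection{Peeling}

The factor graph of a system of constraints is the bipartite multigraph
with one edge for each input of each constraint. Its cycle rank is the
number of edges that must be removed to obtain a forest.

\begin{lemma}[Peeling]\label{lem:peel}
Consider finitely many pairwise free constraints and a set $S$ of fewer
than $j$ variables. Call a vertex of the factor graph far if every path
from it to $S$ contains at least $j$ constraints.
\begin{itemize}
\item[\rm(i)] Suppose that the cycle rank is at most one, that $\con$ is a
far constraint, and that $\omega$ satisfies all other constraints. Then
there is a solution $\omega'$ of the whole system with
$\omega'_S=\omega_S$.
\item[\rm(ii)] Suppose that the graph is a forest, that $o$ is a far
variable, and that $\omega$ is a solution. Then there is a solution
$\omega'$ with $\omega'_S=\omega_S$ and with any prescribed value at $o$.
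\end{itemize}
\end{lemma}

\begin{proof}
Protect the variables of $S$, and also $o$ in case (ii). Call an input
private if its variable is unprotected and occupies no other input of the
remaining constraints. Remove, one at a time and as long as possible,
constraints with at most two nonprivate inputs. By (H1), a solution of
what remains can be turned into a solution of the whole system: restore
the constraints in reverse order, changing only their private variables.

Consider the graph of the remaining constraints and their nonprivate
inputs. Constraints have degree at least three, and unprotected variables
have degree at least two. A component with $q\ge1$ constraints and $p$
protected variables thus satisfies $q-p\le\sum(\deg-2)$. The sum is at
most $0$ in case (i) and equals $-2$ in case (ii). In both cases the
component contains at least $q$ variables of $S$. Hence $q<j$, and none of
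its vertices is far. So $\con$ has been removed in case (i), and $o$
belongs to no remaining constraint in case (ii).
\end{proof}

For small $\alpha$, with probability tending to one every component of the
factor graph has cycle rank at most one. Part (i) with $S=\emptyset$,
applied to one constraint at a time, then shows that $\alpha_c>0$.

\section{Comparison with soft constraints}\label{sec:compare}

\subsection{The deletion estimate}

Fix an integer $w\ge1$ and a deterministic $h:\Sigma_N\to\mathbb R$ that
changes by at most $w$ when one spin is flipped. The \emph{weight} of a
list of constraints is the sum of $e^h$ over its solutions. Let
$Z^r(\cdot)$ be the largest weight that can be obtained by deleting at
most $r$ members of the list. Fix $\zeta\in\mathbb R$ and an integer
$M\le aN$ such that $\sum_\sigma e^{h(\sigma)}<e^{\zeta+M}$, and put
\[
 \tau_r=\min\{m\ge0:Z^r(\con_1,\ldots,\con_m)<e^{\zeta+m}\}\le M.
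\]
Thus $\tau_r>m$ exactly when $Z^r(\con_1,\ldots,\con_m)\ge e^{\zeta+m}$.

\begin{proposition}[Deleting constraints]\label{prop:delete}
For all $r\ge0$ we have $\E(\tau_r-\tau_0)\le C\sqrt{rN}$, where $C$
depends only on $a$, $w$ and the law of $\rel$.
\end{proposition}

The effect of deleting clauses on a hitting time is studied for the
satisfiability of random SAT formulas in \cite{OAISAT,OAIComp}. We follow
that strategy, including the observation that a system with many frozen
variables is soon destroyed by a fresh clause. Lemma~\ref{lem:cube} is
what allows general relations.

\begin{proof}
Let $\tau_r^{(i)}$ be defined as $\tau_r$, with $\con_i$ replaced by a
constraint that always holds, and let $X_i=\tau_r^{(i)}-\tau_r\in[0,M]$.
We will prove that
\begin{equation}\label{eq:L2}
 \E X_i^2\le C\qquad(i\le M,\ r\ge0).
\end{equation}
This suffices. If $\tau_{r+1}>\tau_r$, an optimal deletion at time
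$\tau_{r+1}-1$ uses exactly $r+1$ constraints, and each of them has
$\tau_r^{(i)}\ge\tau_{r+1}$. Hence
$(r+1)(\tau_{r+1}-\tau_r)^2\le\sum_{i\le M}X_i^2$. This gives
$\E(\tau_{r+1}-\tau_r)\le C\sqrt{N/(r+1)}$, which we sum over $r$.

\emph{The neighborhood of $\con_i$.} Put $j=4K+5$ and
$\cB_1=\{\con_i\}$. Let $I_l$ be the set of variables of $\cB_l$, and let
$\cB_{l+1}$ consist of those of $\con_1,\ldots,\con_M$ that meet $I_l$.
The boundary of $\cB_l$ is $I_l\setminus I_{l-1}$. Call it simple if each
of its variables occupies just one input in $\cB_l$. Take $l=j$ if the
boundary of $\cB_j$ is simple, and $l=j+1$ otherwise. Write $\cB=\cB_l$,
$I=I_{l-1}$ and $Q=K|\cB|$. Let $\cE$ be the event that $\cB$ has a simple
boundary and cycle rank at most one.

A repeated boundary variable raises the cycle rank, so $\cE$ holds
whenever $\cB_{j+1}$ has cycle rank at most one. Otherwise $\con_i$ lies
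in a connected subgraph of bounded size with one more edge than vertices.
Counting such subgraphs gives $\PP(\cE^c)\le CN^{-2}$, so $\cE^c$
contributes at most $C$ to \eqref{eq:L2}. Domination by $j+1$ generations
of a binomial branching process shows that $\E e^{tQ}$ is bounded in $N$
for every $t$.

Condition on $\cE$ and on all the data of $\cB$ except the names of its
$k$ boundary variables. These names $v_1,\ldots,v_k$ are a uniform sample
without replacement from $[N]\setminus I$. The constraints among the first
$M$ that lie outside $\cB$ are independent constraints on $[N]\setminus I$,
independent of the names. List them in order as $\con'_1,\con'_2,\ldots$,
and continue the list with fresh copies.

\emph{The function $T$.} Let $Q\le n\le N/3$, and extend the sample to
$v_1,\ldots,v_n$. Define $\widetilde Z^s$ as $Z^s$, but for configurations
on $[N]\setminus I$, with $h$ evaluated at spins equal to $1$ on $I$. A
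pattern $\xi$ gives the unary constraints $\sigma_{v_p}=\xi_p$,
$p\in\dom\xi$, which we call pins. Set
\[
 T_s(\xi)=\min\{m\ge0:\widetilde Z^s(\xi,\con'_1,\ldots,\con'_m)<e^{\zeta+m}\},
\]
where pins may be among the $s$ deleted constraints. The law of $T_s$ is
permutation invariant. Condition (a) holds, because one of the two signs
at a site keeps half of the weight.

We check (b) with $\cF_p$ generated by all the $\con'_m$ and by
$v_1,\ldots,v_p$. Fix $\xi$ with $\dom\xi\subseteq[p-1]$, and fix
$v_1,\ldots,v_{p-1}$. Say that $(v,x)$ is dead at time $m$ if
\[
 \widetilde Z^s(\xi,\{\sigma_v=x\},\con'_1,\ldots,\con'_m)<e^{\zeta+m}.
\]
Let $\vartheta$ be the first time at which, for some sign $x$, the pair
$(v,x)$ is dead for a fraction at least $(4n^2)^{-1}$ of the sites
$v\notin I$. This is a stopping time. If $b_p(\xi)>n^{-2}$, then
$T_s(\xi)>\vartheta+\Delta$.

After time $\vartheta$, each constraint has probability at least
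$\kappa(4n^2)^{-K}$ of having all its inputs at such sites and excluding
$(-x,\ldots,-x)$. Suppose that $\con'_m$ does so, with $m\ge\vartheta+K$.
A deletion that keeps $\con'_m$ leaves weight less than
$Ke^{\zeta+\vartheta}$, because every solution satisfies one of $K$ dead
pins. A deletion that removes $\con'_m$ leaves weight less than
$e^{\zeta+\vartheta}$, because it could have removed a dead pin instead.
Hence $T_s(\xi)\le m$. It follows that
\[
 \PP(b_p(\xi)>n^{-2})\le\bigl(1-\kappa(4n^2)^{-K}\bigr)^{\Delta-K}\le4^{-n}
\]
for $\Delta=C_*n^{2K+1}$, where $C_*\ge3a$ is a large integer. By
Lemma~\ref{lem:cube}, outside an event of conditional probability
$C^Qn^{-j}$, the conclusion \eqref{eq:cube} holds for all $T_s$ with
$\max(0,r-Q)\le s\le r$.

\emph{Restoring $\con_i$.} We claim that in this case
\begin{equation}\label{eq:restore}
 X_i\le n\Delta+(2w+1)Q.
\end{equation}
Let $m=\tau_r^{(i)}-1$. We may assume that $m$ is at least the right side
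of \eqref{eq:restore}. Take an optimal deletion at time $m$ in the system
without $\con_i$. It removes some number $r-s$ of constraints of $\cB$,
and at most $s$ others. Let $\cB'$ be the constraints of
$\cB\setminus\{\con_i\}$ that are present at time $m$ and not deleted.
Some assignment $\omega$ of the variables of $\cB$ satisfies $\cB'$ and
carries a fraction at least $2^{-Q}$ of the weight. Resetting the spins in
$I$ changes $h$ by at most $wQ$, and $\con'_1,\ldots,\con'_{m-Q}$ are
present at time $m$. The boundary values $x$ of $\omega$ therefore satisfy
$T_s(x)>m-(w+1)Q$.

Take the set $S$ given by \eqref{eq:cube} for $x$. Since $l\ge j$,
Lemma~\ref{lem:peel}(i) gives a solution $\omega'$ of
$\cB'\cup\{\con_i\}$ whose boundary values $y$ agree with $x$ on $S$. Thus
\[
 T_s(y)>m':=m-(w+1)Q-n\Delta.
\]
So one can delete at most $s$ of the pins of $y$ and the constraints
$\con'_1,\ldots,\con'_{m'}$ and keep weight at least $e^{\zeta+m'}$.
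Extend each configuration counted in this weight by $\omega'$ on $I$. In
place of each deleted pin, delete the unique constraint of $\cB$ that
contains its site. Delete also the original $r-s$ constraints of $\cB$.
This shows that $Z^r(\con_1,\ldots,\con_{m'})\ge e^{\zeta+m'-wQ}$. Hence
$\tau_r>m'-wQ$, which is \eqref{eq:restore}.

If $n<Q$, the probability bound $C^Qn^{-j}$ is trivial for $C\ge2^j$. If
$n>N/3$, then $n\Delta\ge M$ and \eqref{eq:restore} is trivial. Averaging
over $\cB$, we obtain for every $n\ge1$
\[
 \PP\bigl(\cE,\ X_i>C_*n^{2K+2}+(2w+1)Q\bigr)\le Cn^{-4K-5}.
\]
This proves \eqref{eq:L2}.
\end{proof}

\subsection{The softened models}

For an integer $\beta\ge1$, define the \emph{softened model} as follows.
Keep the types $a\le\beta$, clip the values of $u$ and of their clauses to
$[-\beta,\beta]$, and call the resulting Hamiltonian $H_N^\beta$. Replace
$\theta_0$ by $-\beta\one_{\rel^c}$. At constraint density $t$, denote the
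corresponding quantities by $Z_N^\beta(t)$, $F_N^\beta(t)$,
$\lF^\beta(t)$, $\uF^\beta(t)$ and $\cP_t^\beta$. By \eqref{eq:moment},
\begin{equation}\label{eq:trunc}
 \sup_NN^{-1}\E\|H_N-H_N^\beta\|_\infty\longrightarrow0\qquad(\beta\to\infty).
\end{equation}
The function $F_N^\beta$ is nonincreasing and $\beta$-Lipschitz. At fixed
$\beta$ and $t$ we have $\Var\log Z_N^\beta(t)=O(N)$, by the Efron--Stein
and Poisson Poincar\'e inequalities; see \cite[Lemma 2.1]{Note}.

\begin{proposition}[Hard and soft constraints]\label{prop:compare}
Let $0\le\alpha<\alpha'$ and $\epsilon,C_0>0$. For all large $\beta$, all
large $N$ and all $z\ge-C_0$,
\begin{equation}\label{eq:probcompare}
 \PP\bigl(Z_N(\alpha)\ge e^{N(z-\epsilon)}\bigr)
 \ge\PP\bigl(Z_N^\beta(\alpha')\ge e^{Nz}\bigr)-\epsilon.
\end{equation}
If also $\alpha'<\alpha_c$, then
\begin{equation}\label{eq:sandwich}
 \limsup_{\beta\to\infty}\uF^\beta(\alpha')\le\uF(\alpha)
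 \le\liminf_{\beta\to\infty}\uF^\beta(\alpha),
\end{equation}
and the same inequalities hold for $\lF$ and $\lF^\beta$.
\end{proposition}

\begin{proof}
Put $\eta=\min(\epsilon,\alpha'-\alpha)/10$. Let $W_v$ be the sum of the
supremum norms of the terms of $H_N$ that involve the site $v$. It is
stochastically dominated by $W$. Obtain $h$ from $H_N$ by removing all
terms that involve a site with $W_v>w/2$. Then $h$ changes by at most $w$
under a spin flip, $\|h\|_\infty\le wN$, and
$\E\|H_N-h\|_\infty\le N\E[W;W>w/2]$. For large $w$ and all large $\beta$,
both $H_N$ and $H_N^\beta$ are within $\eta N$ of $h$ with probability at
least $1-\epsilon/3$.

Let $m_0=\lceil(\alpha+\eta)N\rceil$, $m_1=m_0+\lceil\eta N\rceil$ and
$r=\lfloor\delta N\rfloor$. With probability tending to one,
$\pi(\alpha N)\le m_0$ and $\pi(\alpha'N)\ge m_1$. On these events,
sorting configurations by the set of constraints they violate gives
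\[
 Z_N^\beta(\alpha')\le e^{\eta N}\Bigl[\sum_{p\le r}\binom{m_1}{p}
 Z^r(\con_1,\ldots,\con_{m_1})+e^{(w+1-\beta\delta)N}\Bigr].
\]
Choose $\delta$ small and then $\beta$ large. The inequality
$Z_N^\beta(\alpha')\ge e^{Nz}$ then forces
$Z^r(\con_1,\ldots,\con_{m_1})\ge e^{N(z-2\eta)}$. This says that
$\tau_r>m_1$ for the level $\zeta=N(z-2\eta)-m_1$.
Proposition~\ref{prop:delete} applies conditionally on $h$, with an $a$
that does not depend on $\delta$, $\beta$ or $z$. It gives
$\PP(\tau_r-\tau_0\ge\eta N)\le C\sqrt\delta/\eta$, which is at most
$\epsilon/3$ if $\delta$ was chosen small enough. Outside this event
$\tau_0>m_0$, and so
$Z_N(\alpha)\ge e^{\zeta+m_0-\eta N}\ge e^{N(z-\epsilon)}$. This proves
\eqref{eq:probcompare}.

Below $\alpha_c$ the constraints are satisfiable with probability tending
to one. The second inequality in \eqref{eq:sandwich} therefore follows
from $Z_N^\beta\ge e^{-\|H_N-H_N^\beta\|_\infty}Z_N$ and
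\eqref{eq:trunc}. In particular, $\lF^\beta(\alpha')$ and
$\uF^\beta(\alpha')$ are bounded in $\beta$. For the first inequality,
apply \eqref{eq:probcompare} with $z=F_N^\beta(\alpha')-\epsilon$ and use
the variance bound. One can pass to expectations because
$|\log Z_N|\le N\log2+\|H_N\|_\infty$ when $Z_N>0$, and the variables
$\|H_N\|_\infty/N$ are uniformly integrable.
\end{proof}

\section{The regularization and the choice of volumes}\label{sec:select}

In this section $\beta$ is fixed, $t$ ranges over a bounded interval, and
constants may depend on both. Let $\cG_t^\beta$ be the set of spin laws
that satisfy \eqref{eq:FdS} and the cavity equations of the softened model
at density $t$. The \emph{cost of one constraint} is
\[
 \psi(G)=-\E\log\bigl\la\exp\bigl(-\beta\one\{(\sigma_1,\ldots,\sigma_K)
 \notin\rel\}\bigr)\bigr\ra\in[0,\beta].
\]

\subsection{Maximizing over the perturbation}

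Enumerate all pairs $(g_q,\varphi_q)$ of rational-valued functions on a
cube $\{\pm1\}^{k_q}$ with $g_q>0$. Choose $\nu_q>0$ such that
\[
 \sum_q\nu_qk_q\bigl(1+\|\log g_q\|_\infty+\|\varphi_q\|_\infty\bigr)^2\le1.
\]
For $y\in[-1,1]^{\N}$ and each $q$, multiply the Boltzmann weight of the
softened model by $\pi_q(\nu_qN^{3/4})$ factors $g_qe^{y_q\varphi_q}$,
placed at independent uniform sites. Let $\phi_N(t,y)$ be the expected log
partition function. It is continuous and differs from $NF_N^\beta(t)$ by
at most $N^{3/4}$. The log partition function still has variance $O(N)$,
uniformly in $t$ and $y$. Define
\begin{equation}\label{eq:Phi}
 \Phi_N(t)=\max_y\Bigl\{\phi_N(t,y)-N^{7/8}\sum_q2^{-q}y_q^2\Bigr\}.
\end{equation}
Then $|\Phi_N(t)-NF_N^\beta(t)|\le N^{3/4}$, and every maximizer satisfies
$y_q^2\le2^{q+1}N^{-1/8}$.

\begin{lemma}[Limits at maximum points]\label{lem:contact}
Let $N\to\infty$ along any sequence, let $t_N\to t$, and let $y^N$ attain
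$\Phi_N(t_N)$. Along a subsequence, the Gibbs measures with parameters
$(t_N,y^N)$ at volumes $N-1$, $N$ and $N+1$ converge to the same
$G\in\cG_t^\beta$. At these parameters, both $\phi_N-\phi_{N-1}$ and
$\phi_{N+1}-\phi_N$ converge to $\cP_t^\beta(G)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the measures at volume $N-1$ converge to
some $G$. Adding one factor of type $q$ changes the law of their number by
$o(1)$ in total variation, and $y_q^N\to0$. Hence $G$ is stable under each
$g_q$, and by continuity under every $g$. This is the Poissonization
argument of \cite{Spins}.

Split the system on $N-1+s$ sites into $N-1$ bulk sites and $s$ cavity
sites, as in \cite[Sections 4.4 and 5.2]{Note}. The model clauses with two
or more cavity indices have expected total norm $O(1/N)$. Those with one
cavity index form the fields $A_1,\ldots,A_s$, up to an error $o(1)$. The
perturbation factors that meet a cavity site contribute expected total
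norm $O(N^{-1/4})$, and so does the change in the perturbation
intensities. For each of the finitely many model types, the mean number of
bulk clauses differs by $O(1)$ from its value at volume $N-1$, which
changes the law by $o(1)$ in total variation. So the bulk measure
converges to $\mu$, and the whole system converges to the cavity transform
of $\mu$.

This limit is site exchangeable. By stability, its restriction to the
noncavity sites has the law of $\mu$. Hence the cavity transform has the
law of $\mu$. This proves \eqref{eq:SC}, and shows that all volumes
$N-1+s$ have the same limit. For $s=1$, the bulk lacks on average
$\lambda_a(d_a-1)+o(1)$ of the clauses of type $a$ present at volume
$N-1$, where $\lambda_0=t$. Comparing both partition functions with that
of the bulk, as in \cite[Section 6.1]{Note}, gives
$\phi_N-\phi_{N-1}\to\cP_t^\beta(G)$. The next increment is treated in the
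same way.

It remains to prove \eqref{eq:FdS}. Work at volume $N$, fix $q$, and let
$X(\sigma)$ be the sum of $\varphi_q$ over the factors of type $q$. Regard
$\phi_N$ as a function $\phi$ of $y_q$ alone. For large $N$ and
$0<\delta\le1/2$, maximality gives
\[
 \phi(y_q^N+\delta)+\phi(y_q^N-\delta)-2\phi(y_q^N)\le2N^{7/8}\delta^2.
\]
Letting $\delta\to0$, we get $\E\la(X-\la X\ra)^2\ra\le2N^{7/8}$. The log
partition function is convex in $y_q$, with derivative $\la X\ra$.
Bounding this derivative by difference quotients gives
\[
 \E|\la X\ra-\E\la X\ra|\le2N^{7/8}\delta+CN^{1/2}/\delta.
\]
With $\delta=N^{-3/16}$ we conclude that
$\E\la|X-\E\la X\ra|\ra=O(N^{11/16})$. Thus
\[
 \E\la fX(\sigma^1)\ra-\E\la f\ra\E\la X\ra=o(N^{3/4}).
\]
By Poisson integration by parts, $\E\la fX(\sigma^1)\ra/(\nu_qN^{3/4})$ is
the left side of \eqref{eq:FdS} with $\varphi=\varphi_q$ and
$g=g_qe^{y_q^N\varphi_q}$, placed at uniform sites. In the limit we obtain
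\eqref{eq:FdS} for $(g_q,\varphi_q)$, and by continuity for all pairs.
\end{proof}

\subsection{Choosing the volumes}

Let $I$ be either $\{\alpha\}$ or $[0,\alpha]$, let $\Lambda\ge0$, and put
\[
 a_N=\max_{t\in I}\{\Phi_N(t)-\Lambda N(\alpha-t)\}.
\]

\begin{proposition}[Equality for softened models]\label{prop:select}
Let $\liminf a_N/N\le L\le\limsup a_N/N$. Then there are $t\in I$ and
$G\in\cG_t^\beta$ such that
\[
 \cP_t^\beta(G)=L+\Lambda(\alpha-t)\le\uF^\beta(t).
\]
If $t>\min I$, then also $\psi(G)\le\Lambda$.
\end{proposition}

\begin{proof}
Let $\epsilon>0$. The sequence $a_N-(L-\epsilon)N$ is unbounded above, so
it reaches a positive record value at arbitrarily large indices $N_1$. Let
$N\ge N_1$ be the first index with $a_{N+1}-a_N\le L+\epsilon$. It exists
because $\liminf a_N/N\le L$. Then
\begin{equation}\label{eq:three}
 a_N-a_{N-1}\ge L-\epsilon,\qquad a_{N+1}-a_N\le L+\epsilon,\qquad
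 a_N\ge(L-\epsilon)N.
\end{equation}
Take such volumes $N\to\infty$ with $\epsilon\to0$. Let $(t_N,y^N)$ attain
$a_N$, assume that $t_N\to t$, and apply Lemma~\ref{lem:contact}. The pair
$(t_N,y^N)$ is admissible at volumes $N\pm1$, where the penalty in
\eqref{eq:Phi} differs by $o(1)$. Therefore
\[
 \limsup(a_N-a_{N-1})\le\cP_t^\beta(G)-\Lambda(\alpha-t)
 \le\liminf(a_{N+1}-a_N).
\]
The first two inequalities in \eqref{eq:three} give the equality. The
third gives $L+\Lambda(\alpha-t)\le\uF^\beta(t)$. If $t>\min I$,
maximality in $t_N$ gives $\partial_t\phi_N\ge-\Lambda N$ for large $N$.
Finally, $N^{-1}\partial_t\phi_N$ is the mean effect of adding one
softened constraint, which converges to $-\psi(G)$.
\end{proof}

\section{Tail estimates and the hard limit}\label{sec:tails}

From now on, constants do not depend on $\beta$. For $x=\pm1$, put
$Y_x=-\log\mu(\sigma_1=x)$.

\begin{proposition}[Tails of the marginals]\label{prop:tails}
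Let $G\in\cG_t^\beta$ with $t\le\alpha_c$, and let $\Psi=1+\psi(G)$. Then
$\E Y_x\le C\Psi$. Over any family of such laws on which $\Psi$ is
bounded, the variables $Y_x$ are uniformly integrable.
\end{proposition}

\begin{proof}
By the cavity equations, every nonempty cylinder has positive $\mu$-mass
almost surely, and $Y_x$ is stochastically dominated by
$\log2+2W+\beta\pi(Kt)$. Hence $\E Y_x\le C\beta$. Letting $g$ tend to an
indicator, we see that stability also holds for conditioning on a pattern.

\emph{Soft pins.} Let $(g,\varphi)$ and $(g',\varphi')$ depend on disjoint
sets of sites. Use \eqref{eq:FdS} with
$f=\varphi'(\sigma^1)\prod_{\ell\le n}g'(\sigma^\ell)$, and approximate
$1/z$ by polynomials on the convex hull of the range of $g'$. This gives
\[
 \E\mu^{gg'}(\varphi\varphi')=\E\mu^g(\varphi)\,\E\mu^{g'}(\varphi').
\]
Fix $x$ and $h>0$, and let $g_k=\exp(-h\sum_{i\le k}\one\{\sigma_i=-x\})$.
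By induction,
\begin{equation}\label{eq:product}
 \E\mu^{g_k}(\sigma_1=\cdots=\sigma_k=-x)=p(h)^k,\qquad
 p(h):=\E\mu^{g_1}(\sigma_1=-x).
\end{equation}
The function $p$ is nonincreasing. Put
$X_k=-\log\mu(\sigma_i=x\text{ for some }i\le k)$. Then
\[
 \mu^{g_k}(\sigma_1=\cdots=\sigma_k=-x)\le\min(1,e^{X_k-h})
 \le\frac{1+\min(X_k,h)}h.
\]
By (H2), $\psi(G)\ge\kappa(\E\min(X_K,\beta)-\log2)$. Taking $k=K$, we get
$p(h)^K\le C\Psi/h$ for $h\le\beta$. Taking $k=1$, we get
$p(h)\le C\beta/h$. For $h\ge\beta$ we use $p(h)^{K+1}\le p(\beta)^Kp(h)$,
and conclude that
\begin{equation}\label{eq:ph}
 p(h)^{K+1}\le C\Psi/h\qquad\text{for all }h>0.
\end{equation}

\emph{Frozen sites.} Given $n\ge1$, choose $h=C\Psi n^{2K+2}$ so that
$p(h)\le(32n^2)^{-1}$ for both signs, and put $\Delta=n(h+1)$. Let
$b^x=\PP(Y_x>\Delta\mid G)$. If $\mu(\sigma_i=x)<e^{-\Delta}$ for all
$i\le n$, then $e^{-X_n}\le ne^{-\Delta}\le e^{-nh}/2$, and hence
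$\mu^{g_n}(\sigma_1=\cdots=\sigma_n=-x)\ge1/2$. By \eqref{eq:product},
$\E(b^x)^n\le2p(h)^n$. Markov's inequality gives
\[
 \PP(b^{+1}+b^{-1}>n^{-2})\le4\cdot16^{-n}\le4^{-n}.
\]
Let $T(\xi)=\log\mu(\sigma_i=\xi_i\text{ for }i\in\dom\xi)$, and let
$\cF_i$ be generated by $G,v_1,\ldots,v_i$. Condition (a) is clear. By the
law of large numbers, $b_i(\xi)$ is the limiting frequency of sites at
which some value has probability less than $e^{-\Delta}$ under
$\mu(\cdot\mid\xi)$. By stability, its law is the same as for the empty
pattern. So (b) holds, and Lemma~\ref{lem:cube} applies with
$n\Delta\le C\Psi n^{2K+4}$.

\emph{Expansion on a tree.} Put $j=4K+9$. Grow a factor tree from a root
variable $o$, independently of $\mu$. Each variable of generation less
than $j$ has $\Pois(Kt)$ child constraints, and each of these has $K-1$
child variables. Let $I$ be the set of variables of generation less than
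$j$. Identify the $k$ variables of generation $j$ with the sites
$1,\ldots,k$ of $\mu$. Apply the cavity equation to the root, then to all
its children, and so on, $j$ times in all. The sites introduced by clauses
of types $a\ge1$ are always kept as noncavity sites. This shows that the
one-site marginal of $\mu$ is distributed as the marginal at $o$ of the
probability measure proportional to
\[
 \exp\bigl(-\beta\,\mathrm{viol}(\omega,\sigma_1,\ldots,\sigma_k)
 +\Theta(\omega,\sigma)\bigr)\,\mu(d\sigma),\qquad\omega\in\{\pm1\}^I.
\]
Here $\mathrm{viol}$ counts the violated constraints of the tree, and
$|\Theta|\le\sum_{v\in I}W_v$ with independent copies $W_v$ of $W$. Put
$V=|I|+k+2\sum_{v\in I}W_v$. This variable is stochastically dominated by
a fixed integrable one, and $k$ has all exponential moments, uniformly in
$t\le\alpha_c$.

Let $(\omega,z)$ maximize $T(z)-\beta\,\mathrm{viol}(\omega,z)$ over
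$\{\pm1\}^I\times\{\pm1\}^k$. On the event of Lemma~\ref{lem:cube}, take
the set $S$ associated with $z$. Apply Lemma~\ref{lem:peel}(ii) to the
constraints satisfied by $(\omega,z)$. It gives $(\omega',y)$ with
$\omega'_o=x$, with no additional violations, and with
$T(y)\ge T(z)-n\Delta$. The marginal at $o$ therefore gives $x$ a mass at
least $e^{-V-n\Delta}$. The probability bound in Lemma~\ref{lem:cube} is
trivial when $k>n$ and $C_j\ge2^j$. Averaging over the tree, we obtain in
this coupling
\[
 \PP(Y_x>V+C\Psi n^{2K+4})\le Cn^{-4K-9}\qquad(n\ge1).
\]
Hence $\E(Y_x-V)_+^2\le C\Psi^2$, and both assertions follow.
\end{proof}

Stability converts these estimates into estimates for patterns. If $\xi$
is a pattern on $k$ sites, the chain rule gives
\begin{equation}\label{eq:chain}
 -\log\mu(\xi)=Y^{(1)}+\cdots+Y^{(k)},
\end{equation}
where each term has the law of $Y_1$ or of $Y_{-1}$. Suppose that the
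field $A_1$ contains $D$ constraints. By (H1), some pattern $\xi$ on their
$(K-1)D$ fresh sites satisfies all of them when $\varsigma=1$. Hence
\begin{equation}\label{eq:sitebound}
 \bigl|\log\la\Av e^{A_1}\ra\bigr|\le\log2+W-\log\mu(\xi).
\end{equation}
The same kind of bound holds for $\log\la e^B\ra$.

\begin{proposition}[The hard limit]\label{prop:limit}
Let $\beta\to\infty$ along a sequence, let $t_\beta\to\alpha<\alpha_c$,
and let $G_\beta\in\cG^\beta_{t_\beta}$ have bounded costs
$\psi(G_\beta)$. Along a subsequence, $G_\beta$ converges to a law $G$
that satisfies \eqref{eq:FdS}, \eqref{eq:GG}, \eqref{eq:SC} and the
integrability assertions of Theorem~\ref{thm:main}, and
$\cP^\beta_{t_\beta}(G_\beta)\to\cP_\alpha(G)$.
\end{proposition}

\begin{proof}
By compactness and the Skorokhod representation, assume that
$\mu_\beta\to\mu$ almost surely. The identities \eqref{eq:FdS} pass to the
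limit and imply \eqref{eq:GG}. By \eqref{eq:chain},
Proposition~\ref{prop:tails} and Fatou's lemma,
$\E|\log\mu(\xi)|<\infty$ for every pattern $\xi$. In particular, for the
hard model, $\cZ>0$ and $\la e^B\ra>0$ almost surely.

Use the same fresh clauses for all $\beta$, with the numbers of
constraints coupled so that they are eventually constant. The softened
factors $e^{A_i}$ and $e^B$ then converge uniformly to the hard ones,
which are continuous functions of the spins. So the cavity transforms
converge almost surely, which proves \eqref{eq:SC}. The logarithms in
\eqref{eq:P} also converge almost surely. They are uniformly integrable by
\eqref{eq:sitebound}, because for every $c>0$
\[
 \E\sum_{i\le(K-1)D}(Y^{(i)}-c)_+\le C\max_x\E(Y_x-c)_+,
\]
and the right side tends to zero as $c\to\infty$, uniformly in $\beta$.
The term with $B$ is handled in the same way.
\end{proof}

\section{The cost of one constraint}\label{sec:cost}

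It remains to find solutions with the prescribed value whose cost stays
bounded as $\beta\to\infty$.

\subsection{General constraints}

\begin{proof}[Proof of Theorem~\ref{thm:main} under {\rm(ii)}]
Since $\uF$ is bounded and has a finite left derivative at $\alpha$, there
is $\Lambda\ge1$ such that
\[
 \uF(t)\le\uF(\alpha)+(\Lambda-1)(\alpha-t)\qquad(0\le t\le\alpha).
\]
Apply Proposition~\ref{prop:select} with $I=[0,\alpha]$ and the value
$\limsup a_N/N$, which is at least $\uF^\beta(\alpha)$. We obtain
$t_\beta\in[0,\alpha]$ and $G_\beta\in\cG^\beta_{t_\beta}$ with
\begin{equation}\label{eq:squeeze}
 \uF^\beta(\alpha)+\Lambda(\alpha-t_\beta)
 \le\cP^\beta_{t_\beta}(G_\beta)\le\uF^\beta(t_\beta).
\end{equation}
Let $t_\beta\to t$ along a subsequence. By \eqref{eq:sandwich}, the lower
limit of the left side is at least $\uF(\alpha)+\Lambda(\alpha-t)$. The
upper limit of the right side is at most
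$\uF(\alpha)+(\Lambda-1)(\alpha-t)$. This follows from monotonicity,
together with \eqref{eq:sandwich} if $t>0$ and with \eqref{eq:trunc} if
$t=0$. Hence $t=\alpha$, and the middle term of \eqref{eq:squeeze} tends
to $\uF(\alpha)$. Eventually $t_\beta>0$, so $\psi(G_\beta)\le\Lambda$.
Proposition~\ref{prop:limit} completes the proof.
\end{proof}

\subsection{Convex constraints}

We need the interpolation bound of \cite{FL,PT} with a stable law as the
trial; compare \cite{Spins}. If the constraints are convex, $H_N=0$, and
$G$ is stable, then
\begin{equation}\label{eq:FL}
 F_N^\beta(t)\le\cP_t^\beta(G)\qquad\text{for all }N,\ t,\ \beta.
\end{equation}
We recall the proof. Take the product of counting measure on $\Sigma_N$
and $\mu$. For $0\le s\le1$, add three Poisson families of softened
constraints, with means $stN$, $(1-s)KtN$ and $s(K-1)tN$. Their members
have respectively $K$ inputs, one input and no input in $[N]$, the other
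inputs being fresh sites of $\mu$. Expanding the logarithm shows that the
derivative in $s$ of the expected log partition function is
\[
 -tN\sum_{n\ge1}\frac{(1-e^{-\beta})^n}{n}\,
 \E\bigl\la\Gamma_n(\rho)-\Gamma_n(\rho')
 -\nabla\Gamma_n(\rho')\cdot(\rho-\rho')\bigr\ra_s\le0.
\]
Here $\rho$ and $\rho'$ are the laws of the spins of $n$ replicas at a
uniform site of $[N]$ and at a fresh site. By \eqref{eq:additive}, the
value at $s=1$ is $NF_N^\beta(t)+N\E\log\la e^B\ra$, and the value at
$s=0$ is $N\log2+N\E\log\la\Av e^{A_1}\ra$. This gives \eqref{eq:FL}.

We now allow any $H_N$ that satisfies \eqref{eq:moment}.

\begin{lemma}[The functional controls the cost]\label{lem:cost}
Suppose that the constraints are convex, and let $\alpha_1<\alpha_c$.
There are $\gamma,C>0$, independent of $\beta$, such that
\[
 \gamma\psi(G)\le\cP_t^\beta(G)+C\qquad
 \text{for all }t\in[0,\alpha_1]\text{ and }G\in\cG_t^\beta.
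\]
\end{lemma}

\begin{proof}
Keep $G$ fixed and vary the density: put $P(s)=\cP_s^\beta(G)$. If $H_N=0$
and $s<\alpha_c$, then $\lF^\beta(s)\ge0$, since a solution exists with
probability tending to one. The unary field and the clauses of types
$a\ge1$ change the functional by at most $2\E W$. So \eqref{eq:FL} gives,
in general,
\[
 P(s)\ge-2\E W\qquad(s<\alpha_c).
\]
Let $e_k$ be the conditional mean of $\log\la\Av e^{A_1}\ra$ given that
$A_1$ contains $k$ constraints. By \eqref{eq:additive},
\[
 P(s)=\mathrm{const}+\E e_{\pi(Ks)}+s(K-1)\psi(G).
\]
For $D\sim\Pois(Kt)$, the quantity $\E(e_D-e_{D+1})$ is the cost of one
constraint joining the cavity site to $K-1$ other sites in the cavity
transform of $\mu$. By \eqref{eq:SC}, it equals $\psi(G)$. Thus
$P'(t)=-\psi(G)$. By \eqref{eq:chain}, \eqref{eq:sitebound} and
Proposition~\ref{prop:tails}, we have $|e_k|\le C(1+k)(1+\psi(G))$. Hence
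$|P''|\le C(1+\psi(G))$ on $[0,\alpha_c]$. For
$0<\delta<\alpha_c-\alpha_1$, Taylor's formula gives
\[
 -2\E W\le P(t+\delta)\le P(t)-\delta\psi(G)+C\delta^2(1+\psi(G)).
\]
Choose $\delta$ with $C\delta\le1/2$, and take $\gamma=\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under {\rm(i)}]
At $\alpha=0$ the law of $\rel$ plays no role, so we may assume that it is
convex; examples are given in Section~\ref{sec:count}. Fix
$\alpha<\alpha_1<\alpha_c$. We first show that
\begin{equation}\label{eq:commute}
 \lF^\beta(\alpha)\to\lF(\alpha),\qquad\uF^\beta(\alpha)\to\uF(\alpha).
\end{equation}
For each $\beta$ and all large $N$, we claim that
\begin{equation}\label{eq:curve}
 \Phi_{N+1}\Bigl(t+\frac\gamma{N+1}\Bigr)\ge\Phi_N(t)-C-1
 \qquad(0\le t\le\alpha_1).
\end{equation}
Indeed, take any sequence of volumes and densities, and use the maximizer
for $\Phi_N(t)$ on both sides. The increase in density adds $\Pois(\gamma)$
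constraints. By Lemma~\ref{lem:contact} and \eqref{eq:additive}, the
resulting lower bound on the difference of the two maxima converges along
a subsequence to $\cP_t^\beta(G)-\gamma\psi(G)$, for some $t\le\alpha_1$
and $G\in\cG_t^\beta$. This is at least $-C$ by Lemma~\ref{lem:cost},
which proves the claim.

Let $0<\delta<\alpha_1-\alpha$. Iterate \eqref{eq:curve} from density
$\alpha$ and volume $N$ up to a volume $N'$, where
$N'/N\to e^{\delta/\gamma}$. The final density tends to $\alpha+\delta$.
Since $F_{N'}^\beta\le\log2+\E W$, we obtain
\[
 F^\beta_{N'}(\alpha+\delta)\ge F_N^\beta(\alpha)-C'\delta-o(1),
\]
with $C'$ independent of $\beta$ and $\delta$. Either $N$ or $N'$ can be
prescribed. Hence $\uF^\beta(\alpha+\delta)\ge\uF^\beta(\alpha)-C'\delta$,
and likewise for $\lF^\beta$. Combining this with \eqref{eq:sandwich} and
letting $\delta\to0$ proves \eqref{eq:commute}.

By \eqref{eq:commute}, there are
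$L_\beta\in[\lF^\beta(\alpha),\uF^\beta(\alpha)]$ with $L_\beta\to L$.
Proposition~\ref{prop:select} with $I=\{\alpha\}$ gives
$G_\beta\in\cG_\alpha^\beta$ with $\cP_\alpha^\beta(G_\beta)=L_\beta$. The
costs are bounded by Lemma~\ref{lem:cost}, and
Proposition~\ref{prop:limit} gives the required law.
\end{proof}

\section{The number of solutions of convex constraints}\label{sec:count}

Let $H_N=0$, so that $Z_N(\alpha)$ counts solutions. Write
$\bar\rho(x)=(\rho(x)+\rho(-x))/2$. For $K$-SAT, not-all-equal $K$-SAT,
hypergraph two-coloring and $K$-XORSAT, the function $\Gamma_n(\rho)$
equals respectively
\[
 \bar\rho(1,\ldots,1)^K,\qquad\sum_x\bar\rho(x)^K,\qquad\sum_x\rho(x)^K,\qquad
 2^{-n}\sum_{|E|\text{ even}}\Bigl(\sum_x\rho(x)\prod_{\ell\in E}x^\ell\Bigr)^K.
\]
The first three models are therefore convex for every $K\ge3$, and the
last is convex for even $K$.

A M\'ezard--Parisi trial consists of the weights of a Ruelle probability
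cascade of finite depth $r$ and a measurable function
$\mathfrak h:[0,1]^{r+1}\to[-1,1]$. Each site carries independent uniform
variables on the vertices of the cascade tree. Its magnetization in a leaf
is $\mathfrak h$ evaluated at the variables on the path from the root to
that leaf. By \cite[Theorem 1.1]{FdS}, a spin law satisfies \eqref{eq:FdS}
if and only if it is a limit of such trials. In particular, the laws in
Theorem~\ref{thm:main} are such limits. Let $\cM$ be the set of trials with
$\sup|\mathfrak h|<1$. Let $\cG_\alpha$ be the set of spin laws that
satisfy \eqref{eq:FdS} and \eqref{eq:SC} and have integrable logarithms in
\eqref{eq:P}.

\begin{corollary}[A minimizing solution of the hard cavity equations]
Let $H_N=0$, and let the constraints be convex and satisfy {\rm(H1)} and
{\rm(H2)}. For every $\alpha<\alpha_c$,
\[
 \frac1N\log Z_N(\alpha)\longrightarrow
 \min_{G\in\cG_\alpha}\cP_\alpha(G)=\inf_{G\in\cM}\cP_\alpha(G)
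 \qquad\text{in probability}.
\]
For every $\alpha>\alpha_c$, $\PP(Z_N(\alpha)>0)\to0$.
\end{corollary}

\begin{proof}
Let $\alpha<\alpha_c$. Every $G\in\cG_\alpha\cup\cM$ is stable, and
$\cP_\alpha^\beta(G)\to\cP_\alpha(G)$ by monotone convergence in each
term. So \eqref{eq:sandwich} and \eqref{eq:FL} give
$\uF(\alpha)\le\cP_\alpha(G)$. Theorem~\ref{thm:main} provides
$G_*\in\cG_\alpha$ with $\cP_\alpha(G_*)=\lF(\alpha)$. Thus $F_N(\alpha)$
converges to $L=\min_{\cG_\alpha}\cP_\alpha$. The bound $Z_N\le Z_N^\beta$,
the variance bound and \eqref{eq:commute} show that
$\PP(N^{-1}\log Z_N>L+\epsilon)\to0$ for every $\epsilon>0$. On the event
$Z_N>0$ the variable $N^{-1}\log Z_N$ lies in $[0,\log2]$. Convergence of
its mean therefore implies convergence in probability.

For $0<\eta<1/2$, let $G^\eta$ be obtained from $G$ by flipping every spin
independently with probability $\eta$. A pattern $\xi$ on $k$ sites then
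has mass at least $\max\{\eta^k,(1-\eta)^k\mu(\xi)\}$. Take trials
$G_p\to G_*$, so that $G_p^\eta\in\cM$. The first lower bound and
dominated convergence give $\cP_\alpha(G_p^\eta)\to\cP_\alpha(G_*^\eta)$.
The second gives $\cP_\alpha(G_*^\eta)\to\cP_\alpha(G_*)$ as $\eta\to0$.
Hence $\inf_{\cM}\cP_\alpha=L$.

Finally, Proposition~\ref{prop:select} and \eqref{eq:FL} show that
$F_N^\beta(\alpha')$ converges for all $\beta$ and $\alpha'$. If
$\PP(Z_N(\alpha')>0)$ does not tend to zero, the variance bound forces
this limit to be nonnegative for every $\beta$. Then
\eqref{eq:probcompare} with $z=-1$ gives $\PP(Z_N(\alpha)>0)\to1$ for all
$\alpha<\alpha'$, so $\alpha'\le\alpha_c$.
\end{proof}

For $K$-SAT the last assertion is the threshold theorem of
\cite{Carenini,OAISAT}. It shows that, for convex constraints,
Theorem~\ref{thm:main} covers every density at which solutions exist with
nonvanishing probability, except possibly $\alpha_c$ itself.

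\end{document}
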